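# Your Policy Regularizer Needs an Exponentially Accurate Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policies are known to hedge against an adversary who perturbs the reward. We determine how much reward error they can withstand, and how much any policy can. The goal is to come within $\delta$, from every state, of all policies whose likelihood ratio to a reference is at most $C$. We show that every policy regularizer needs a mean squared reward error of $C^{-\Omega(1/\delta)}$, and that KL regularization is optimal among them. This exponential cost is avoidable. For $2\le C\le 1/\delta$, the optimal tolerance of Markov policies is $\exp(-\Theta(\log^3(1/\delta)))$, attained by a KL backup with a self-consistent temperature. With memory, the optimal tolerance is $\delta^{\Theta(\log C)}$, attained by a randomized rule that replans only $O(\log(1/\delta))$ times. None of these rates depends on the horizon or the number of states.

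## 1 Introduction

Policy regularization is the usual defense against a misspecified reward in reinforcement learning, notably when the reward is learned from human preferences. Convex duality explains why it helps: a regularized agent plays against an adversary who replaces the reward $r$ by $r'=r-\Delta r$ (Ortega & Lee, 2014; Husain et al., 2021; Derman et al., 2021; Eysenbach & Levine, 2022). Brekelmans et al. (2022) compute this adversary's feasible set for every $\alpha$-divergence, and suggest that uncertainty about the reward can be converted into regularization.

Duality does not say which regularizer to choose, or whether regularizing the policy is a good way to obtain robustness at all. Each regularizer is judged against its own adversary and its own regularized value.

In this work we hold all methods to one standard. The agent knows $r$ and a reference policy $\pi_0$. Writing $R$ and $R'$ for the returns under $r$ and $r'$, we ask that

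$$
\mathbb E_{\pi_0}\big[(R-R')^2\,\big|\,s\big]\le\varepsilon
\quad\Longrightarrow\quad
V^{\pi}_{r'}(s)\ \ge\ V^{\pi'}_{r'}(s)-\delta \tag{1}
$$

for every policy $\pi'$ whose trajectory likelihood ratio to $\pi_0$ from $s$ is at most $C$. A regularized policy does not depend on the initial distribution, so its guarantee holds wherever the agent finds itself. We require the same of its competitors. Our contributions, summarized in Table 1, are as follows.

- Every policy regularizer needs $\varepsilon$ exponentially small in $1/\delta$, even if it is nonconvex, state-dependent and designed for the environment. KL attains the best exponent, including its leading constant as $C\to\infty$ (Sec. 3.1).
- Any family of plans, one for each state, can be merged into one policy that nearly matches each state's plan and rarely switches. This gives polynomial tolerance, with an exponent of optimal order (Sec. 3.2).
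- A Bellman recursion with one extra number per state has quasi-polynomial tolerance. Its cubic exponent is optimal among all Markov policies (Sec. 3.3).

| Policy class | Eq. (1) holds | Required $\log(1/\varepsilon)$ | Regret at error $\varepsilon$, for fixed $C$ |
|---|---|---|---|
| Any (known) | at one initial state | $\le\log(4C/\delta^2)$ | $O(\sqrt{C\varepsilon})$ |
| With memory | everywhere | $\Theta(\log C\cdot\log\frac1\delta)$ | $\varepsilon^{\Theta(1/\log C)}$ |
| Markov | everywhere | $\Theta(\log^3\frac1\delta)$ | $\exp(-\Theta(\log^{1/3}\frac1\varepsilon))$ |
| Regularized | everywhere | $\Theta(\frac1\delta\log C)$ | $\Theta(\log C/\log\frac1\varepsilon)$ |

*Table 1: Reward accuracy needed for regret $\delta$, for $2\le C\le1/\delta$.*

## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. Constants in $O,\Omega,\Theta$ are absolute. Throughout, $C\ge2$ and $0<\delta\le1$.

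### 2.1 Episodic MDPs

We consider finite acyclic MDPs with finite, possibly state-dependent, action sets. The return of every trajectory, from any state to termination, lies in $[0,1]$. The reference $\pi_0$ is Markov and has full support.

A *history* is a partial trajectory starting at any state. A policy maps histories to action distributions, and is *Markov* if it uses only the last state. For a policy started at $s$, let

$$L_t=\prod_{i<t}\frac{\pi(a_i\mid\text{history})}{\pi_0(a_i|s_i)},$$

and let $L$ be the value at termination. The policy is *$C$-covered at $s$* if $L\le C$. Since $L_t$ is a martingale under $\pi_0$, this implies $L_t\le C$ for all $t$. Let $v_C(s)$ be the largest value under $r$ of a $C$-covered policy.

### 2.2 Regularized MDPs

A *policy regularizer* assigns to each state a lower semicontinuous function $\Omega_s$ from action distributions to $\mathbb R\cup\{+\infty\}$, not identically $+\infty$. An *optimal regularized policy* is a Markov policy that maximizes

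$$\mathbb E_\pi\sum_t\Big(r(a_t,s_t)-\Omega_{s_t}\big(\pi(\cdot|s_t)\big)\Big)$$

from every state. This includes entropies, $\alpha$-divergences, hard constraints on probability ratios, and state-dependent strengths. By Derman et al. (2021), it also includes state-wise rectangular reward uncertainty sets.

### 2.3 Robustness and Tolerance

A modified reward $r'$ is *$\varepsilon$-accurate at $s$* if its returns from $s$ lie in $[0,1]$ and satisfy the hypothesis of Eq. (1). A policy is *$(C,\delta,\varepsilon)$-robust at $s$* if the conclusion holds for all such $r'$ and all $C$-covered $\pi'$. It is *robust everywhere* if its continuation after each history is robust at the last state of that history. For a Markov policy, this means robust at every state.

Let $\varepsilon_{\rm mem}(C,\delta)$ be the supremum of those $\varepsilon$ for which every deterministic MDP, with any reference, has a policy that is robust everywhere. Define $\varepsilon_{\rm Mar}$ in the same way using Markov policies. For $\varepsilon_{\rm reg}$, the regularizer may depend on the dynamics and on $\pi_0$, and for each $r$ some optimal regularized policy must be robust everywhere.

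Our upper bounds use two elementary lemmas.

**Lemma 1.** *Suppose a policy started at $s$ has $V_r^\pi(s)\ge v_C(s)-a$ and $\mathbb P_\pi(L>M)\le b$, where $M\ge C$. Then it is $(C,\ a+b+2\sqrt{M\varepsilon},\ \varepsilon)$-robust at $s$.*

*Proof.* We have $\mathbb E_{\pi_0}[L^2;L\le M]\le M$ and $|R-R'|\le1$. Cauchy–Schwarz gives $\mathbb E_\pi|R-R'|\le b+\sqrt{M\varepsilon}$. Likewise $\mathbb E_{\pi'}|R-R'|\le\sqrt{C\varepsilon}$. ∎

The lemma also applies to a policy that tosses internal coins, with $L$ formed from the action probabilities given the coins. In the proof, compare with the process that tosses coins by the same rule but draws its actions from $\pi_0$.

**Lemma 2.** *For each state $s$ and $\eta\in(0,1)$, some policy started at $s$ has value at least $v_C(s)-\eta$ and satisfies $\eta\le L_t\le C$ for all $t$.*

*Proof.* Mix the trajectory laws of a best $C$-covered policy and of $\pi_0$, with weights $1-\eta$ and $\eta$. ∎

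## 3 Optimal Tolerance to Reward Error

**Theorem 1.** *For all sufficiently small $\delta$ and all $2\le C\le1/\delta$,*

$$
\log\frac1{\varepsilon_{\rm reg}}=\Theta\Big(\frac{\log C}{\delta}\Big),\qquad
\log\frac1{\varepsilon_{\rm Mar}}=\Theta\Big(\log^3\frac1\delta\Big),\qquad
\log\frac1{\varepsilon_{\rm mem}}=\Theta\Big(\log C\,\log\frac1\delta\Big).
$$

*The last two rates are unchanged if stochastic dynamics are allowed.*

The theorem combines the upper and lower bounds in the next three subsections.

### 3.1 Policy Regularizers

**Proposition 1.** *In a deterministic MDP, the regularizer $\frac1\beta D_{\rm KL}[\pi:\pi_0]$ with $\beta=(1+1/\delta)\log C$ gives a policy that is robust everywhere for $\varepsilon=\frac{\delta^4}{16}C^{-1-1/\delta}$.*

Stronger penalties, such as $\alpha$-divergences with $\alpha>1$, might be expected to do much better. They do not. Call an environment a *token tree* if its states are the action sequences of length at most $H$ and $\pi_0(a|s)\le\kappa<1$ for all $(a,s)$. Put $m=\lceil\log(4C)/\log(1/\kappa)\rceil$.

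**Theorem 2.** *Fix any token tree and any policy regularizer. Suppose that for every reward, some optimal regularized policy is $(C,\delta,\varepsilon)$-robust everywhere.*

*(a) If $\delta\le1/3200$ and $H\ge m/\delta$, then $\varepsilon<C^{-\lfloor1/(400\delta)\rfloor/8}$.*

*(b) Let $\theta\in(0,\frac12)$. If $\delta$ is small enough in terms of $\theta$, $C\ge22/\theta$ and $H\ge3m/(\theta\delta)$, then $\varepsilon<\big(\frac{11}{\theta C}\big)^{\lfloor(1-\theta)^3/\delta\rfloor}$.*

See App. A for both proofs. Together they give

$$\varepsilon_{\rm reg}=C^{-(1+o(1))/\delta}\qquad\text{as }\delta\to0\text{ and }C\to\infty,$$

so KL attains the optimal leading constant.

The obstruction is that penalties add over time. A competitive regularizer must charge only about $\delta$ for multiplying the likelihood ratio by $C$. A spurious reward of size one can pay this charge about $1/\delta$ times.

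### 3.2 Policies with Memory: Lazy Replanning

Suppose each state $s$ has a *plan*, meaning an arbitrary policy started at $s$, with value $t(s)$. A *configuration* $c$ is the history since the current plan was adopted. Let $v(c)$ be the expected remaining return if that plan is followed to the end. We identify $s$ with the configuration in which its plan has just been adopted, so $v(s)=t(s)$.

Fix $\eta\in(0,1]$ and set $y(c)=\eta$ at termination. For a configuration $c$ ending in a nonterminal state $s$, define

$$
\tilde y(c)=\mathbb E\,y(c'),\qquad y(c)=\max\{\tilde y(c),\ t(s)-v(c)\},\qquad \Delta(c)=y(c)-\tilde y(c), \tag{2}
$$

where $c'$ extends $c$ by one step of the current plan. Thus $y$ solves an optimal stopping problem for the shortfall of that plan.

*Lazy replanning* switches to the plan of the current state $s$ with probability

$$\frac{\Delta(c)}{\Delta(c)+y(s)}. \tag{3}$$

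It then takes one step of whichever plan it holds.

**Theorem 3.** *In any MDP, from any configuration ending in $s$, lazy replanning has value at least $t(s)-\eta$. Its number $N$ of remaining switches satisfies*

$$\mathbb E\,2^{N/2}\le\eta^{-1/2}.$$

Switching whenever the gain exceeds $\eta$ can require order $1/\eta$ switches. Eq. (3) needs exponentially fewer because it counts the gains from later switches toward the present requirement.

**Corollary 1.** *Every MDP has a policy that is robust everywhere for $\varepsilon=(\delta/5)^3\,C^{-\lceil3\log_2(5/\delta)\rceil}$.*

See App. B for proofs. The following bound, proved in Sec. 4, shows that the exponent of $C$ is asymptotically optimal within a factor of three.

**Proposition 2.** *If $n\ge2$ is an integer and $2^{n+3}(n^2+1)\delta<1$, then $\varepsilon_{\rm mem}\le C^{-n}$.*

### 3.3 Markov Policies: A Self-Consistent Temperature

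Set $\eta=\delta/5$, $k=\log(C/\eta)$ and $K=200k^2$. We compute a policy, its value $V(s)$, and a second number $X(s)\ge1$ by backward induction. At terminal states, $V=0$ and $X=1$. Elsewhere, let $Q(a,s)=r(a,s)+\mathbb E[V(s')|a,s]$ and solve

$$
\pi(\cdot|s)=\arg\max_{p\le e^k\pi_0}\ \mathbb E_{p}\Big[Q(a,s)-\frac\eta2\big(X(s)+X(s')\big)^2\Big]-\frac{2\eta X(s)^2}{K}D_{\rm KL}[p:\pi_0], \tag{4}
$$

$$
X(s)\Big(1-\frac1KD_{\rm KL}[\pi:\pi_0]\Big)=\mathbb E_\pi X(s'). \tag{5}
$$

Then set $V(s)=\mathbb E_\pi Q(a,s)$. All divergences and expectations here refer to the single step from $s$.

Eqs. (4)–(5) amount to one scalar equation for $X(s)$, and the policy is a clipped softmax. The number $X(s)$ measures how far the policy will later depart from $\pi_0$. The temperature grows with it, so each further departure costs more than the last.

**Theorem 4.** *In any MDP, Eqs. (4)–(5) have a solution. The resulting Markov policy is robust everywhere for $\varepsilon=\eta^{2+8K}$.*

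**Theorem 5.** *There is an absolute $c>0$ such that $\varepsilon_{\rm Mar}(C,\delta)\le\exp(-c\log^3(1/\delta))$ for all $C\ge2$ and all sufficiently small $\delta$.*

See Apps. C and D for proofs. The lower bound arises because a Markov policy cannot tell which future outcome an earlier state was counting on. It must serve near and distant outcomes with the same action distribution.

On a single tree, the state determines the history, so Corollary 1 applies directly to sequence generation. Theorem 5 then limits methods that choose each action from the remaining problem alone, as backward induction does.

## 4 Example: A Chain of Rising Rewards

Consider states $0,\dots,n$. At state $i$ the agent may stop and collect $r_i=\frac12+in\delta$. If $i<n$, it may instead advance with no reward, which the reference does with probability $1/C$.

An agent that adopts the best covered plan at every step reaches state $n$, where the reward may be entirely wrong. An agent that commits to its initial plan stops too readily at later states. Every compromise still reaches the end fairly often.

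*Proof of Proposition 2.* The hypothesis ensures $r_n\le1$. Suppose a policy is robust everywhere with $\varepsilon=C^{-n}$, and start it at $0$. Let $a_i$ be its probability of reaching $i$, and let $T_i=\sum_{j\ge i}a_j$.

At $i<n$, advancing once and then following $\pi_0$ is $C$-covered and earns at least $r_{i+1}$. Robustness with $r'=r$ therefore forces at least $1-1/n$ further advances in expectation. This says $T_{i+1}\ge(1-\frac1n)(T_i-T_{i+1})$, so $T_{i+1}\ge\frac12(1-\frac1n)T_i$. Since $T_0\ge1$, we get $a_n=T_n\ge2^{-n-2}$.

Now let $r'$ pay $0$ at state $n$ and agree with $r$ elsewhere. It is $C^{-n}$-accurate at $0$, and the policy earns at most $\frac12+n^2\delta-\frac12a_n$. Stopping immediately is $C$-covered and earns $\frac12$. The regret is at least $2^{-n-3}-n^2\delta>\delta$, a contradiction. ∎

## 5 Discussion

### 5.1 Comparison with Occupancy Regularization

Brekelmans et al. (2022) treat policy and occupancy regularizers in parallel. Theorem 2 shows that their best possible guarantees differ exponentially.

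For a fixed initial state, the first row of Table 1 follows from Lemma 1 applied to the best covered policy. In deterministic environments this policy is the quantilizer of Taylor (2016). Huang et al. (2025) obtain this rate, under a weaker coverage condition, with a response-level $\chi^2$ penalty. They also show that KL does not attain it.

Laidlaw et al. (2025) prove an improvement guarantee for $\chi^2$ occupancy penalties and exhibit failures of action-level divergences. Kwa et al. (2024) show that KL fails under heavy-tailed error, and Zhang et al. (2026) study Rényi constraints as a remedy. The weakness of KL is therefore known. Theorem 2 shows that no policy regularizer improves on it. The two middle rows of Table 1 separate this loss from the much smaller cost of being robust everywhere.

### 5.2 Related Algorithms

Kupper & Schachermayer (2009) show that, under a relevance condition, the law-invariant time-consistent risk measures are the entropic ones. Iancu et al. (2015) approximate static risk measures by nested ones. Grand-Clément et al. (2024) characterize the transition uncertainty sets that admit dynamic programming. These results concern the form of the objective, whereas Proposition 2 and Theorem 5 bound the policy however it was computed.

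Switching to a better continuation underlies option interruption (Sutton et al., 1999) and generalized policy improvement (Barreto et al., 2017). The new features of Theorem 3 are the randomization in Eq. (3) and the logarithmic number of switches. Requiring a guarantee after every history follows the persistent optimality of Dubins & Sudderth (1977).

Our lower bounds are worst-case over reward errors, and do not concern any particular estimator. Our constructions assume exact planning, and their constants are not optimized.

## 6 Conclusion

Over long horizons, changing the policy regularizer cannot improve the exponential reward accuracy that KL requires. The remedy is to let the strength of regularization respond to what the policy will do next, or to let the policy remember its plan. Each option has a sharp rate: quasi-polynomial for Markov policies, and polynomial at fixed coverage for policies with memory.

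# Appendix

Auxiliary notation is local to each appendix.

## A Policy Regularizers

### A.1 Proof of Proposition 1

With deterministic dynamics, every law on trajectories from $s$ is induced by a policy. By the chain rule, the total penalty is $1/\beta$ times the KL divergence between trajectory laws. The optimum therefore has $L=e^{\beta R}/\mathbb E_{\pi_0}e^{\beta R}\le e^\beta$.

A $C$-covered policy pays at most $(\log C)/\beta=\delta/(1+\delta)\le\delta-\delta^2/2$. Apply Lemma 1 with $a=\delta-\delta^2/2$, $b=0$ and $M=e^\beta$. ∎

### A.2 Proof of Theorem 2

All rewards below are paid on the last step.

**Normalization.** Let $W_0$ be the optimal regularized value for the zero reward. Replace $\Omega_s(p)$ by

$$\Omega_s(p)+W_0(s)-\sum_ap(a)W_0(sa).$$

The added terms telescope, so the optimal policies are unchanged. By the Bellman equation, we now have $\Omega_s\ge0$, and some policy $\pi_1$ pays zero at every state.

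Fix $q,\theta\in(0,1)$ and integers $1\le k\le n$ with $nm\le H$. Put $g=\delta/(1-q)$ and $u=5/(4C)$, and let $b(p)=\mathbb P(\mathrm{Bin}(n,p)\ge k)$. Our choices will satisfy $g\le1$ and $b(u)\le\frac12$.

**One block.** Divide the first $nm$ steps into blocks of length $m$, and let $s$ be a state at the start of a block. Each $m$-step continuation has reference probability at most $1/(4C)$. Some set $E_s$ of continuations thus has reference probability in $[1/C,u]$. Call the block a *success* if $E_s$ occurs.

Consider the reward that pays $g$ for passing through $s$ and then $E_s$. Let $\pi^s$ be a robust optimal policy for it, with success probability $q_s$ from $s$. Conditioning the reference on $E_s$ is $C$-covered and earns $g$, so $q_s\ge1-\delta/g=q$. The regularized value of $\pi^s$ at $s$ is at least that of $\pi_1$, which is nonnegative. Hence $\pi^s$ pays an expected penalty of at most $gq_s$.

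**Many blocks.** Follow $\pi^s$ during each block, where $s$ is the block's first state. After $k$ successes or $n$ blocks, follow $\pi_1$. The expected penalty in each block is at most $g$ times its success probability, so the total is at most $gk$.

Let $F$ be the event of at least $k$ successes. By stochastic domination, $F$ has probability at least $b(q)$ under this policy and at most $b(u)$ under $\pi_0$.

**The reward error.** Take $R=\theta+(1-\theta)1_F$, and let $\hat\pi$ be a robust optimal policy for it. Comparison with the policy just constructed gives

$$\mathbb P_{\hat\pi}(F)\ge b(q)-\frac{gk}{1-\theta}.$$

The modified return $R'=\theta1_{F^c}$ is $b(u)$-accurate at the root. Conditioning the reference on $F^c$ is $C$-covered and earns $\theta$, so $\hat\pi$ has regret at least $\theta\,\mathbb P_{\hat\pi}(F)$. Therefore

$$
\theta\Big(b(q)-\frac{gk}{1-\theta}\Big)>\delta\quad\Longrightarrow\quad\varepsilon<b(u). \tag{6}
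$$

**Part (a).** Take $\theta=\frac12$, $q=0.99$, $n=\lfloor1/(400\delta)\rfloor\ge8$ and $k=\lceil0.9n\rceil$. Markov's inequality for the number of failures gives $b(q)\ge0.9$. Also $gk/(1-\theta)\le\frac12$, so the left side of Eq. (6) is at least $0.2$. Chernoff's bound gives

$$b(u)\le e^{-n(0.9\log C-0.53)}\le C^{-n/8}.$$

**Part (b).** Take $q=\theta$, $k=\lfloor(1-\theta)^3/\delta\rfloor$ and $n=\lceil2k/\theta\rceil\le3k/\theta$. Then $b(q)\ge1-e^{-k/4}$ and $gk/(1-\theta)\le1-\theta$. The left side of Eq. (6) is at least $\theta(\theta-e^{-k/4})$, which exceeds $\delta$ for small $\delta$. Finally, $b(u)\le(enu/k)^k\le(11/(\theta C))^k$. ∎

**Tuning to the reward.** If $\pi_0$ and $\Omega_s$ are the same at every state, one block policy can be reused in every block. The proof then needs only two rewards, which can be placed in sibling subtrees of one environment. So the bound also holds for a state-independent regularizer chosen after seeing $r$.

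## B Lazy Replanning

### B.1 Proof of Theorem 3

By backward induction, $\eta\le y(c)\le1$. We prove by a second backward induction, on the last state $s$ of $c$, that

$$
\text{value from }c=v(c)+y(c)-\eta,\qquad \mathbb E_c\,2^{N/2}\le\sqrt{y(c)/\eta}. \tag{7}
$$

This suffices because $v(c)+y(c)\ge t(s)$. Both statements hold at termination.

Conditionally on keeping the plan at $c$, they hold with $\tilde y$ in place of $y$, by linearity and Jensen's inequality. This settles the case $\Delta=0$, which includes the fresh configuration $c=s$.

Suppose $\Delta>0$, so that $t(s)=v+y$ and $y=\tilde y+\Delta$. Write $f=y(s)$. The value from $c$ is

$$
\frac{f(v+\tilde y-\eta)+\Delta(v+y+f-\eta)}{f+\Delta}=v+y-\eta .
$$

A switch multiplies $2^{N/2}$ by $\sqrt2$. By Cauchy–Schwarz,

$$
\sqrt\eta\ \mathbb E_c\,2^{N/2}\le\frac{f\sqrt{\tilde y}+\sqrt{2f\Delta}\,\sqrt\Delta}{f+\Delta}
\le\frac{\sqrt{f^2+2f\Delta}}{f+\Delta}\sqrt{\tilde y+\Delta}\le\sqrt y .\qquad∎
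$$

### B.2 Proof of Corollary 1

Let $\eta=\delta/5$ and $n=\lceil3\log_2(1/\eta)\rceil$, and use the plans of Lemma 2. From any configuration ending in $s$, Theorem 3 gives value at least $v_C(s)-2\eta$ and $\mathbb P(N\ge n)\le\eta$.

The remainder of the current plan contributes a factor of at most $C/\eta$ to $L$. Each later plan contributes at most $C$. Thus $L\le C^n/\eta$ when $N<n$, and Lemma 1 bounds the regret by $2\eta+\eta+2\eta=\delta$.

After any history, the future is a mixture over configurations. Eq. (1) is preserved under mixtures, so averaging out the coins gives a policy that is robust everywhere. ∎

## C Proof of Theorem 4: The Markov Upper Bound

Write $D_p=D_{\rm KL}[p:\pi_0]$, and note that $k\ge1$. If $p\le e^k\pi_0$ and $u=\log(p/\pi_0)$, then

$$\mathbb E_pu^2\le3kD_p. \tag{8}$$

Indeed, $u^2\le(2+k)(e^{-u}-1+u)$ for $u\le k$. This follows from Taylor's theorem for $u\le0$, and from $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. Take expectations and use $\mathbb E_pe^{-u}\le1$.

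**Existence.** The maximizer in Eq. (4) is unique and continuous in $X(s)$, and satisfies $D_\pi\le k\le K/2$. The left side of Eq. (5) is at most the right side at $X(s)=1$, and exceeds it for large $X(s)$. So there is a solution $X(s)\ge1$.

**A one-step inequality.** Put $y=\eta X^2$, $W=V-y$ and $x=X(s')/X(s)-1$. Primes denote values at $s'$, so $y'=y(1+x)^2$. Up to a constant, the objective in Eq. (4) is

$$
\Phi(p)=\mathbb E_p\big[r+V'-y(1+2x+\tfrac12x^2)\big]-\tfrac{2y}KD_p=\mathbb E_p\big[r+W'+\tfrac y2x^2\big]-\tfrac{2y}KD_p .
$$

Eq. (5) says $\mathbb E_\pi x=-D_\pi/K$, so the first expression gives $\Phi(\pi)=W-\frac y2\mathbb E_\pi x^2$. The maximizer has full support, and first-order optimality gives $\Phi(p)\le\Phi(\pi)-\frac{2y}KD_{\rm KL}[p:\pi]$. Hence, for all $p\le e^k\pi_0$,

$$
\mathbb E_p[r+W']+\tfrac y2\big(\mathbb E_px^2+\mathbb E_\pi x^2\big)+\tfrac{2y}KD_{\rm KL}[p:\pi]\le W+\tfrac{2y}KD_p. \tag{9}
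$$

Taking $p=\pi_0$ and iterating shows $W\ge-\eta$. Thus $y\le2$ and $X\le\sqrt{2/\eta}$.

**Value.** Run the policy of Lemma 2 from $s$. Its action distributions satisfy $p\le e^k\pi_0$. Along its trajectory, define

$$h=\tfrac4K\log(C/L_t)\in[0,4k/K]\subset[0,\tfrac18].$$

We claim that

$$\mathbb E_p[r+W'+y'h']\le W+yh. \tag{10}$$

We have $h'-h=-4u/K$ and $y'h'-yh=y[(2x+x^2)h'+h'-h]$. By Eq. (9), it suffices to show

$$
\mathbb E_p\big[x^2h'+2x(h'-h)+2xh\big]\le\tfrac12\big(\mathbb E_px^2+\mathbb E_\pi x^2\big)+\tfrac2K\big(D_p+D_{\rm KL}[p:\pi]\big).
$$

The first term on the left is at most $\frac18\mathbb E_px^2$. By $2xv\le x^2/8+8v^2$ and Eq. (8), the second is at most $\frac18\mathbb E_px^2+384kD_p/K^2$.

For the third, use $\mathbb E_\pi x\le0$ and the same inequality with $v(a)=h\,\frac{p(a)-\pi(a)}{p(a)+\pi(a)}$:

$$
2h\,\mathbb E_px\le2h(\mathbb E_px-\mathbb E_\pi x)\le\tfrac18\big(\mathbb E_px^2+\mathbb E_\pi x^2\big)+8h^2\sum_a\frac{(p-\pi)^2}{p+\pi}.
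$$

The sum is at most $2\sum_a(\sqrt p-\sqrt\pi)^2\le2D_{\rm KL}[p:\pi]$. The last term is therefore at most $256k^2D_{\rm KL}[p:\pi]/K^2$. Since $K=200k^2$, these three bounds prove Eq. (10).

Initially $W+yh\le V(s)$, and at termination $W+yh\ge-\eta$. Iterating Eq. (10) gives $V(s)\ge v_C(s)-2\eta$.

**Likelihood ratio.** Now run $\pi$, and let $u=\log(\pi/\pi_0)$. By Eq. (8) and $e^t\le1+t+t^2$ for $t\le1$, we have $\mathbb E_\pi e^{u/(2K)}\le1+D_\pi/K$. Cauchy–Schwarz and Eq. (5) give

$$
\mathbb E_\pi\big[e^{u/(4K)}\sqrt{X'}\big]\le\sqrt{(1+D_\pi/K)(1-D_\pi/K)X}\le\sqrt X .
$$

Iterating, $\mathbb E_\pi L^{1/(4K)}\le\sqrt{X(s)}\le1/\eta$. Hence $\mathbb P_\pi(L>\eta^{-8K})\le\eta$. Lemma 1 with $M=\eta^{-8K}\ge C$ bounds the regret by $5\eta=\delta$. ∎

## D Proof of Theorem 5: The Markov Lower Bound

Assume that every deterministic MDP has a Markov policy that is $(2,\delta,\varepsilon)$-robust everywhere. Let $\eta=2\sqrt\delta$ and $k=\lfloor\log_2(1/\eta)\rfloor$. We must show $\log(1/\varepsilon)=\Omega(k^3)$.

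We may assume $\log_2(1/\varepsilon)\le k^3$. Replacing $\varepsilon$ by $\min\{\varepsilon,\eta/2\}$, we may also assume $\varepsilon<\eta$. Throughout, $\delta$ is sufficiently small.

### D.1 Amplifying Coverage

**Lemma 3.** *Every deterministic MDP has a Markov policy that is $(1/\eta,\eta,\varepsilon)$-robust everywhere.*

*Proof.* For each state $s$ and each $t\in\delta\mathbb Z\cap[0,1]$, add an entrance state with two actions, equally likely under $\pi_0$. One terminates with reward $t$. The other moves to $s$ with reward $0$. Take a $(2,\delta,\varepsilon)$-robust Markov policy $\pi$ for the enlarged MDP.

Let $r'$ be $\varepsilon$-accurate at $s$, and leave the entrance rewards unchanged. Let $\pi'$ be $(1/\eta)$-covered at $s$, with $r'$-value $v$. We may assume $v>\eta$, and choose a grid point $t\in[v-\eta,v-\eta/2]$.

At the corresponding entrance, move to $s$ with probability $\eta$ and then follow $\pi'$. This policy is $2$-covered and earns $t+\eta(v-t)\ge t+2\delta$. So $\pi$ earns more than $t$ there, which requires $V^\pi_{r'}(s)>t\ge v-\eta$. ∎

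### D.2 A Family of Trees

Consider finite binary trees with a uniform reference, real rewards on edges, and all returns in $[0,1]$. Each leaf has one terminating action, which pays $\frac12$ (a *good* leaf) or $\frac14$ (a *bad* leaf). Leaves carry labels in $\mathbb N$ that are distinct within each tree.

Regard every such tree as a state, whose actions lead to its two subtrees. The labels ensure that the leaves of one tree are distinct states.

Robustness at a tree is a closed condition on finitely many action probabilities. By Lemma 3, any finite set of these conditions can be met. Compactness of a product of simplices gives one Markov policy that is $(1/\eta,\eta,\varepsilon)$-robust at every tree. Fix this policy. For a tree $A$, let $V(A)$ be its value and let $I(A)=\mathbb E\log_2L$.

Define

$$D=2\log_2(1/\varepsilon)+2,\qquad B=D+1,\qquad w=2B\sqrt\eta,\qquad T_*=4\lceil B\rceil .$$

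A tree is *tame* if its height is at most $2T_*$, its edge rewards have absolute value at most $2w$, and every internal node has a good leaf at most $k$ steps below it. The edge rewards along any path then sum to at most $\omega=4T_*w$ in absolute value. Note that $\omega=O(k^6\sqrt\eta)=o(1)$.

**Lemma 4.** *Every tame tree has $0\le I(A)\le D$.*

*Proof.* Start at any internal node. Let $F$ be the set of leaves along whose path $L_t$ reaches $1/\varepsilon$. By the maximal inequality for martingales, $F$ has reference probability at most $\varepsilon$. Lowering the payments on $F$ to $\frac18$ thus gives an $\varepsilon$-accurate reward.

The nearby good leaf has reference probability at least $\eta>\varepsilon$, so it is not in $F$. Going straight to it is $(1/\eta)$-covered. Robustness gives

$$\tfrac12-\omega-\eta\le\tfrac12+\omega-\tfrac38\,\mathbb P_\pi(F),$$

so $\mathbb P_\pi(F)\le\frac12$.

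Restart the likelihood ratio whenever it reaches $1/\varepsilon$. The expected number of segments is at most two. One step at most doubles the ratio, so each segment contributes at most $\log_2(2/\varepsilon)$ to $\log_2L$. ∎

A *mark* on $A$ is a good leaf at depth at most $k$. If its path has return $t$, its *surplus* is $\sigma=V(A)-t+\eta$. Robustness with $r'=r$ gives $\sigma\ge0$. The *score* of the marked tree at $\lambda\in(0,1/\eta]$ is

$$1+I(A)-\lambda\sigma.$$

Let $n=2\lfloor k/4\rfloor$. For $0\le j\le n$ and $0\le T\le T_*$, take the supremum of this score over tame trees that have

- height at most $2T$ and $|V(A)-\frac12|\le w$,
- a mark at depth at most $2j$, and
- all labels greater than $m$.

Let $u_j^T(\lambda)$ be the decreasing limit of this supremum as $m\to\infty$.

A single good leaf has nonnegative score, so $0\le u_j^T\le B$. Only nonnegative scores matter in the supremum, and these have $\lambda\sigma\le B$. It follows that $u_j^T$ is nonincreasing and $B$-Lipschitz in $\log\lambda$. It is also nondecreasing in $j$ and in $T$.

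### D.3 Merging Two Trees

**Lemma 5.** *Let $i,j<n$, $T<T_*$ and $\eta^{-1/2}\le\lambda\le1/(4\eta)$. There is a number $\rho\ge\max\{u_i^T(\lambda),u_j^T(\lambda)\}$ such that, for both $l\in\{i,j\}$ and all $\theta\in[\frac14,4]$,*

$$u_{l+1}^{T+1}(\theta\lambda)\ge\theta\,u_l^T(\lambda)+(1-\theta)\rho+\tfrac12 .$$

*Proof.* Take marked trees $A$ and $A'$ admissible for $u_i^T$ and $u_j^T$, with disjoint labels and nonnegative scores $\phi$ and $\phi'$ at $\lambda$. Put $\Delta=(I(A')-I(A))/\lambda$, so $|\Delta|\le w/2$.

Form a tree $N$ with an edge to $A$ paying $\frac12-V(A)$ and an edge to $A'$ paying $\frac12-V(A')+\Delta$. Let $p$ be the probability that the policy chooses $A'$. Because the policy is Markov, its behavior inside $A$ and $A'$ is unchanged. Thus $V(N)=\frac12+p\Delta$, and the chain rule gives

$$1+I(N)\ge\rho:=1+(1-p)I(A)+pI(A').$$

The surplus of the first mark changes by $p\Delta$, and that of the second by $-(1-p)\Delta$. By the choice of $\Delta$, the new surpluses are $(\rho-\phi)/\lambda$ and $(\rho-\phi')/\lambda$. They are nonnegative, so $\rho\ge\max\{\phi,\phi'\}$. They are also at most $B/\lambda\le w/2$.

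Next form $N^+$, with zero-reward edges to $N$ and to a new bad leaf. Both $N$ and $N^+$ are tame, and the marks now have depths at most $2i+2$ and $2j+2$, neither exceeding $k$. Let $q$ be the probability of choosing the bad leaf.

The value falls by $q(V(N)-\frac14)\ge q/8$. Each surplus falls by the same amount and remains nonnegative. Hence $q\le4w$ and $|V(N^+)-\frac12|\le w$. With $H_2$ the binary entropy,

$$I(N^+)=1-H_2(q)+(1-q)I(N)\ge I(N)+\tfrac12,$$

by Lemma 4 and $wD=o(1)$.

The score of $N^+$ at $\theta\lambda$, with the first mark, is therefore at least $\rho+\frac12-\theta(\rho-\phi)$. The same holds for the second mark with $\phi'$.

Finally, choose the trees so that their labels tend to infinity and their scores tend to $u_i^T(\lambda)$ and $u_j^T(\lambda)$. Pass to a subsequence along which $\rho\in[1,B]$ converges. ∎

Lemma 5 is useful because both marks share the same $\rho$, which we can cancel. Define

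$$U_j(z)=\frac1{T_*}\sum_{T=0}^{T_*-1}u_j^T(e^z),\qquad \mathcal Z=\Big[\tfrac12\log\tfrac1\eta,\ \log\tfrac1{4\eta}\Big].$$

Then $|\mathcal Z|=\Theta(n)$. Replacing $T$ by $T+1$ raises the average by at most $B/T_*\le\frac14$.

Apply Lemma 5 with $j=n-1$ and $\theta=\frac12$, and average over $T$. For $z\in\mathcal Z$ and $i<n$, this gives

$$U_{i+1}(z-\log2)\ge\tfrac12\big(U_i(z)+U_{n-1}(z)\big). \tag{11}$$

Next let $a_j=(1+\min\{j,n-j\})^2$ and $s_j=\log(a_j/a_{j+1})$. Apply Lemma 5 to each pair with $i+j=n-1$, using $\theta=a_l/a_{l+1}$ and weight $a_{l+1}$ for index $l$. The total coefficient of $\rho$ is $(a_{i+1}-a_i)+(a_{j+1}-a_j)=0$. Sum over the pairs, average over $T$, and use $\sum_{j=1}^na_j\ge n^3/12$. For $z\in\mathcal Z$,

$$\sum_{j<n}a_{j+1}U_{j+1}(z+s_j)\ge\sum_{j<n}a_jU_j(z)+\frac{n^3}{48}. \tag{12}$$

### D.4 Integrating over Scales

For $z\in\mathcal Z$, define

$$J(z)=\sum_{j<n}a_{j+1}\int_z^{z+s_j}U_{j+1}(z')\,dz',\qquad G(z)=\sum_{i<n}\big(U_{n-1}(z)-U_i(z)\big)\ge0.$$

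Since $a_0=a_n=1$, Eq. (12) gives

$$J'(z)\ge\frac{n^3}{48}+U_0(z)-U_n(z)\ge\frac{n^3}{48}-B. \tag{13}$$

**Bounding $J$.** We have $|s_j|\le\log4$ and $a_{j+1}s_j^2=O(1)$. Therefore $a_{j+1}s_j=a_j-a_{j+1}+O(1)$. Each $U_j$ is bounded by $B$ and is $B$-Lipschitz, so

$$J(z)=\sum_{j<n}(a_j-a_{j+1})U_{j+1}(z)+O(nB).$$

The coefficients sum to zero and have absolute value at most $n+1$. Subtracting $U_{n-1}(z)$ from each $U_{j+1}(z)$ yields

$$|J(z)|=O\big(n\,(B+G(z))\big). \tag{14}$$

**Bounding $G$.** Summing Eq. (11) over $i<n$ gives

$$\tfrac12G(z)\le U_n(z)-U_0(z)+\sum_{i=1}^n\big(U_i(z-\log2)-U_i(z)\big).$$

The integral of the right side over $\mathcal Z$ is at most $|\mathcal Z|B+nB\log2$. So $G$ has average $O(B)$ on $\mathcal Z$. We can thus choose $z_0$ in the first third of $\mathcal Z$ and $z_1$ in the last third with $G(z_0),G(z_1)=O(B)$.

**Conclusion.** If $B\ge n^3/48$, there is nothing left to prove. Otherwise, Eqs. (13) and (14) give

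$$\frac{|\mathcal Z|}3\Big(\frac{n^3}{48}-B\Big)\le J(z_1)-J(z_0)=O(nB).$$

Since $|\mathcal Z|=\Theta(n)$, we obtain $B=\Omega(n^3)$. As $B=2\log_2(1/\varepsilon)+3$ and $n=\Theta(\log(1/\delta))$, this proves Theorem 5. ∎
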